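\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\numberwithin{equation}{section}
\def\rme{\mathrm{e}}
\def\rmd{\mathrm{d}}
\def\pr{\mathbb{P}}
\def\esp{\mathbb{E}}
\def\cov{\mathrm{cov}}
\def\var{\mathrm{var}}
\def\sign{\mathrm{sign}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Error Exponents for Testing Long-Horizon Return Predictability in Pure-Jump Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well any test can establish that returns are predictable more than $h$ days ahead. The data are $T$ days of transaction prices from the pure-jump model of Hsieh, Hurvich, and Soulier (2022), with memory parameter $d\in(0,1/2)$. The null hypothesis allows arbitrary dependence within $h$ days. It states either that returns are stationary and $h$-dependent, or that their conditional mean beyond $h$ days is constant, subject to a variance bound of the order implied by the model. For a fixed positive drift, shocks with a finite fourth moment, and $h\to\infty$, a consistent test exists if and only if $h/T\to0$. If $T^{2d}\ll h\ll T$, the smallest attainable probability of a type II error is $\exp\{-(1+o(1))\,d^2T/(2h)\}$. Tests based on daily returns and realized variance come arbitrarily close to this exponent. For $h=T^\kappa$ with $\kappa\le2d$, the exponent saturates at $T^{1-2d+o(1)}$. For Gaussian shocks, we extend the consistency criterion to drifts that shrink with $T$, and the exact exponent to drifts of order $h^{-d}$.
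\end{abstract}

\section{Introduction}

Much of the evidence that stock returns are predictable comes from regressions of multi-year returns on a lagged variable. Fama and French (1988) used the dividend yield as the predictor. Bandi and Perron (2008) used past realized variance, and reported a relation that is weak at short horizons and strong at horizons of several years.

The econometric literature on these regressions has mainly studied particular statistics. Hansen and Hodrick (1980) and Hodrick (1992) developed standard errors for overlapping returns. Richardson and Stock (1989) and Valkanov (2003) let the horizon be a fixed fraction of the sample size and obtained nonstandard limits. Campbell (2001) compared short- and long-horizon regression tests through their approximate slopes. Sizova (2013) showed that a long-memory predictor can sustain a nonzero correlation at arbitrarily long horizons. Andersen and Varneskov (2021) and Kasparis (2026) developed inference for predictive regressions with fractionally integrated variables.

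Hsieh, Hurvich, and Soulier (2022), henceforth HHS, derived long-horizon predictability from a model of individual transactions, building on Cao, Hurvich, and Soulier (2017). Trades arrive according to a Cox process with memory parameter $d$, and each trade carries a drift. The correlation between future returns and past realized variance then tends to $2^{2d}-1$ as the horizon grows. HHS argued that the correlation test is inconsistent when the horizon is proportional to the sample size $T$, and proposed horizons of order $T^\kappa$. They obtained a normal limit under $d=0$ for $\kappa<1/3$, and examined power by simulation.

This work leaves open how much evidence on long-horizon predictability a sample contains. When a regression test has low power, the fault may lie with the statistic, with the aggregation of the transaction data, or with the problem itself. The null hypothesis $d=0$ is also very narrow, since it removes long memory from volatility as well as from expected returns.

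We study the hypothesis that returns cannot be predicted \emph{more than $h$ days ahead}. Breitung and Kn\"uppel (2021) considered a hypothesis of this type for macroeconomic forecasts. We use two versions. The first is that returns are stationary and $h$-dependent. The second restricts only the conditional mean, together with a variance bound of the order implied by the model, and so allows long-memory volatility and leverage. Let $\beta$ be the smallest type II error probability against the HHS model among all level-$\alpha$ tests, including those that use every transaction. For $0<d<1/2$, a fixed positive drift, and shocks with a finite fourth moment, our main result is that, for both versions,
\begin{equation}\label{eq:headline}
 -\log\beta\;\sim\;\frac{d^2}{2}\,\frac{T}{h}\qquad\text{if } h/T^{2d}\to\infty \text{ and } h/T\to0 .
\end{equation}
The constant does not depend on the drift, the trading rate, or the distribution of the shocks. It is approached by tests that correlate changes in realized variance with later changes in aggregated returns. We also show that, as $h\to\infty$, consistent testing is possible exactly when $h/T\to0$, and that the threshold $T^{2d}$ in (\ref{eq:headline}) cannot be replaced by a smaller power of $T$. For Gaussian shocks we treat small drifts as well.

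We know of no earlier result on the best attainable power for this problem. Guay, Guerre, and Lazarov\'a (2013) obtained rate-optimal tests of white noise, which corresponds to $h=0$. Zhang and Xiao (2026) proved local asymptotic normality for a latent fractional volatility model, which bounds power within a parametric family. Our null classes are nonparametric and grow with $h$.

Several ingredients come from earlier work. Judging tests by their error exponents follows Hoeffding (1965) and, for moment restrictions, Kitamura (2001). Our lower bound on $\beta$ is a change of measure, as in Stein's lemma, and our upper bound uses the Donsker--Varadhan large deviation principle. The constant $d^2$ is familiar from prediction theory: predicting a fractional process from only $L$ past values raises the error variance by a fraction asymptotic to $d^2/L$ (Hosking 1981; Inoue 2000; see also Song 2026). That result concerns autoregressive approximations of a linear process. Here the approximating processes are those that are unpredictable beyond lag $h$, they need not be linear or Gaussian, and the Gaussian process is latent.

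Section \ref{sec:model} recalls the model, and Section \ref{sec:pred} defines the null hypotheses. Section \ref{sec:inference} contains the theorems and the tests. Section \ref{sec:comparison} compares them with HHS, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{The Model}\label{sec:model}

\subsection{Transaction Times}

Fix $d\in(0,1/2)$ and $c,\lambda>0$. Let $k(t)=t^{d-1}/\Gamma(d)$ for $t>0$, and $k(t)=0$ otherwise. Given a two-sided Brownian motion $W$, the process
\[
 B(t)=\int_{\mathbb R}\Big(\int_0^t k(x-v)\,\rmd x\Big)\rmd W(v)
\]
is a fractional Brownian motion with Hurst index $1/2+d$. Put $\zeta^2=c^{2d-1}\Gamma(2+2d)\cos(\pi d)$, with $\zeta>0$. The unit-variance fractional Gaussian noise used by HHS can be written as
\begin{equation}\label{eq:Z}
 Z(t)=\zeta c\{B(t)-B(t-1/c)\}=\int a(t-v)\,\rmd W(v),\qquad a(t)=\zeta c\int_0^{1/c}k(t-x)\,\rmd x .
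\end{equation}
Throughout, $C$ denotes a constant that does not depend on $T$. For $t\ge0$,
\begin{equation}\label{eq:abounds}
 0\le a(t)\le C(1+t)^{d-1},\qquad 0\le\cov(Z(0),Z(t))\le C(1+t)^{2d-1},
\end{equation}
and $|a'(t)|\le Ct^{d-2}$ for $t\ge2/c$. Given $Z$, transactions form a Poisson process $N$ with intensity $\lambda\rme^{Z(t)}$. The mean number of trades per day is $\bar\lambda=\lambda\rme^{1/2}$.

\subsection{Log Price and Returns}

The log price and the daily returns are
\begin{equation}\label{eq:price}
 \log P(t)=\sum_{\ell=1}^{N(t)}(\mu+e_\ell),\qquad r_t=\log P(t)-\log P(t-1),
\end{equation}
where the shocks $e_\ell$ are i.i.d., independent of $(W,N)$, with mean zero and variance $\sigma_e^2>0$. We write $\pr$ for the law of this model, and always assume one of the following.
\begin{itemize}
\item[(F)] The drift $\mu>0$ is fixed and $\esp e_1^4<\infty$.
\item[(G)] The shocks are Gaussian, and $\mu=\mu_T$ is a bounded positive sequence.
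\end{itemize}
All other parameters are fixed. The whole price path on $[0,T]$ is observed. The horizon $h=h_T\le T$ is an integer that tends to infinity with $T$. We set
\begin{equation}\label{eq:ns}
 n=\frac Th,\qquad s_T=\frac{\mu}{\sigma_e}\,\zeta\,\bar\lambda^{1/2}h^d .
\end{equation}
Thus $n$ is the number of horizons in the sample. The ratio $s_T$ compares the fluctuation of the cumulative drift over $h$ days with that of the cumulative shocks. Under (F), $s_T\to\infty$.

\section{Return Predictability Beyond a Given Horizon}\label{sec:pred}

We consider two classes of laws for a price process with daily returns $\{r_t,\ t\in\mathbb Z\}$.
\begin{itemize}
\item $\cI(h)$: the returns are stationary, and $\{r_u,\ u\le t\}$ is independent of $\{r_u,\ u>t+h\}$.
\item $\cM(h,V)$: there is a constant $\bar r$ such that, for every $t$,
\[
 \esp[r_{t+j}\mid r_u,\ u\le t]=\bar r\quad(j>h),\qquad \var(r_{t+1}+\dots+r_{t+j})\le V\quad(1\le j\le h).
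\]
\end{itemize}
The class $\cI(h)$ involves no moment condition. It contains the HHS model with $d=0$ as soon as $h\ge1/c$. The class $\cM(h,V)$ allows volatility to have long memory, to be nonstationary, and to depend on past returns. In this class the predictable part of a return over any horizon has variance at most $V$. The long-horizon correlation with any function of past returns therefore tends to zero whenever the variance of the aggregated return diverges.

The bound $V$ excludes the very rare, very large observations that make a mean untestable (Bahadur and Savage 1956). Under $\pr$ the variance of an $h$-day return is of order $h+\mu^2h^{1+2d}$, and we assume throughout that
\begin{equation}\label{eq:V}
 C_0\le\frac{V}{h+\mu^2h^{1+2d}}\le C_1 .
\end{equation}
Here $C_0$ is the constant in Lemma \ref{lem:null}, which depends only on $d,c,\lambda,\sigma_e$ and $\sup_T\mu$, and $C_1$ is any finite constant.

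The difficulty of testing these hypotheses is governed by one function. For $w\in C_c^\infty(1,\infty)$, let $\tilde w(t)=\int_t^\infty w(x)k(x-t)\,\rmd x$ for $t\ge0$. For $0<s\le\infty$, define
\begin{equation}\label{eq:Psi}
 \Psi_d(s)=\frac12\,\sup_{w\ne0}\;\frac{\tilde w(0)^2}{\int_0^\infty\tilde w^2+s^{-2}\int_1^\infty w^2}.
\end{equation}
To interpret this, measure time in units of $h$ and regard $w$ as a weighting of returns more than one horizon ahead. Then $\tilde w(0)$ is the response of the weighted return to current news about trading activity. The denominator is the variance contributed by later news and by the shocks.

\begin{lemma}\label{lem:Psi}
The function $\Psi_d$ is positive and nondecreasing, and
\[
 \lim_{s\to\infty}\Psi_d(s)=\Psi_d(\infty)=\frac{d^2}{2},\qquad
 \lim_{s\to0}\frac{\Psi_d(s)}{s^2}=\frac1{2(1-2d)\Gamma(d)^2}.
\]
\end{lemma}

\section{Statistical Inference on Return Predictability}\label{sec:inference}

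Fix $\alpha\in(0,1)$. A test is a measurable function $\varphi$ of $\{\log P(t),\ 0\le t\le T\}$ with values in $[0,1]$. For a class $\mathcal N$ of null laws, let
\[
 \beta(\mathcal N)=\inf\Big\{\esp_{\pr}(1-\varphi):\ \sup_{Q\in\mathcal N}\esp_Q\varphi\le\alpha\Big\}.
\]
The infimum includes tests that use the true parameters of $\pr$.

\begin{theorem}\label{thm:main}
Suppose that $h/T\to0$, $h/T^{2d}\to\infty$, and $s_T\to s\in(0,\infty]$. Then
\[
 -\frac hT\log\beta(\cM(h,V))\to\Psi_d(s).
\]
Under (F) the limit equals $d^2/2$, and it also holds with $\cI(h)$ in place of $\cM(h,V)$.
\end{theorem}

\begin{remark}
The least favorable null laws in the proof are stationary pure-jump models, and they satisfy the conditional mean restriction given the entire transaction history. Under (F) they are of the form (\ref{eq:price}), with a Gaussian log intensity whose autocovariance vanishes beyond lag $h$. Hence the exponent is the same for this narrow null class as for $\cI(h)$ and $\cM(h,V)$.
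\end{remark}

The next theorem places no restriction on how fast $h$ grows.

\begin{theorem}\label{thm:consistency}
We have $\beta(\cM(h,V))\to0$ if and only if
\begin{equation}\label{eq:criterion}
 \frac Th\,\min(1,\mu^2h^{2d})\to\infty .
\end{equation}
Under (F) this condition reduces to $h/T\to0$, and it is also necessary and sufficient for $\beta(\cI(h))\to0$.
\end{theorem}

For power-law horizons, the exponent changes form at $\kappa=2d$.

\begin{theorem}\label{thm:power}
Assume (F), and let $h=\lceil T^\kappa\rceil$ with $0<\kappa<1$. For $\mathcal N=\cI(h)$ and for $\mathcal N=\cM(h,V)$,
\[
 -\log\beta(\mathcal N)=T^{\,1-\max(\kappa,\,2d)+o(1)} .
\]
\end{theorem}

The saturation occurs because long memory can depress trading over the whole sample. For $\kappa<2d$, a sample with no trades at all is more likely than $\exp(-d^2T/(2h))$.

We now describe the tests. Choose an integer $m\ge1$, and divide the sample into $J=\lfloor T/b\rfloor$ blocks of $b=\lceil h/m\rceil$ days. The return and the realized variance of block $i$ are
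\[
 R_i=\sum_{t=(i-1)b+1}^{ib}r_t,\qquad RV_i=\sum_{t=(i-1)b+1}^{ib}r_t^2 .
\]
Write $\Delta R_i=R_i-R_{i-1}$, and similarly for other sequences. Let $[x]_K=\max(-K,\min(x,K))$. Choose an integer $K\ge2$ and a finite nonempty set $\cA$ of positive scales. Let $\hat C(q,j)$ be the sample covariance, that is, the mean of the products minus the product of the means, of the pairs
\[
 \big([\Delta RV_i/q]_1,\ [\Delta R_{i+j}/\sqrt V]_K\big),\qquad 2\le i\le J-m-K .
\]
We reject the null hypothesis if
\begin{equation}\label{eq:test}
 \max_{q\in\cA}\ \max_{m+2\le j\le m+K}|\hat C(q,j)|>K^{-1/2}.
\end{equation}
Differencing removes the unknown means, and clipping limits the influence of isolated bursts of trading.

\begin{theorem}\label{thm:test}
(i) Under every law in $\cI(h)\cup\cM(h,V)$, the test (\ref{eq:test}) rejects with probability at most $8K^{-1/2}+C|\cA|/J$, where $C$ depends only on $m$ and $K$.

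(ii) Make the assumptions of Theorem \ref{thm:main}. Let $q_0$ be the power of two in $[b^{1/2+d},2b^{1/2+d})$, and suppose that $\cA$ contains $q_0,2q_0,\dots,2^Kq_0$. Let $\eta>0$. If first $m$ and then $K$ are chosen large enough, then for all large $T$ the test accepts under $\pr$ with probability at most $\exp\{-n(\Psi_d(s)-\eta)\}$.
\end{theorem}

\begin{remark}
If $n/\log T\to\infty$, as for power-law horizons, we can take $\cA$ to be all powers of two in $[1,T]$. Given $m$ and $K$, the test then depends only on $h$ and $V$.
\end{remark}

If only consistency is wanted, a simpler test suffices. Take $m=1$ and reject if
\begin{equation}\label{eq:signtest}
 \Big|\sum_{i=2}^{J-3}\sign(\Delta RV_i)\,\Delta R_{i+3}\Big|>\sqrt{20JV/\alpha}.
\end{equation}
The proof of Theorem \ref{thm:consistency} shows that this test has level $\alpha$ on $\cM(h,V)$ for every $T$, and that it is consistent whenever (\ref{eq:criterion}) holds.

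\section{Comparison with Hsieh, Hurvich, and Soulier (2022)}\label{sec:comparison}

Under the null hypothesis of HHS, returns are finitely dependent, and their modified statistic skips a fixed number of days to remove the short-run correlation. Our $h$ plays the role of that number of days, but it grows with the sample. It is distinct from the aggregation horizon of a regression. A regression of ten-year returns can be significant because the first month is predictable, whereas a rejection of $\cM(h,V)$ concerns returns more than $h$ days ahead.

HHS criticized linear aggregation on the ground that the correlation test is then inconsistent. Theorem \ref{thm:consistency} shows that, if the claim is predictability beyond $\theta T$ days, every test is inconsistent. For a fixed drift, every horizon of smaller order than $T$ admits a consistent test.

Theorems \ref{thm:main} and \ref{thm:test} also support their choice of predictor. In the range of Theorem \ref{thm:main}, the exponent obtainable from all transaction times and prices is no larger than the one obtainable with past realized variance as the only predictor. That exponent is small. HHS simulate values of $d$ near $0.35$, for which $d^2/2\approx0.061$. To leading order, halving the best error probability then takes about eleven more horizons of data. This is a reading of the limit and not a finite-sample bound.

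\section{Conclusion}\label{sec:conclusion}

In the HHS model with a fixed drift, evidence for predictability beyond $h$ days accumulates at the rate $d^2/2$ per horizon when $T^{2d}\ll h\ll T$. No test is consistent when $h$ is proportional to $T$, and lowering a power-law horizon below $T^{2d}$ does not raise the polynomial order of the exponent. With Gaussian shocks and a drift of order $h^{-d}$, the rate for the conditional mean hypothesis is $\Psi_d(s)$.

We have not determined the exact asymptotics in the saturated range. The constants in the test (\ref{eq:test}) were chosen for the proof, and we have not tuned them for finite samples.

\appendix
\section*{Appendix}
\section{Proofs}

We write $\|\cdot\|$ for an $L^2$ norm and $*$ for convolution. For a compactly supported $C^1$ function $F$, let $\cD F(t)=\Gamma(1-d)^{-1}\int_{-\infty}^t(t-x)^{-d}F'(x)\,\rmd x$ be its fractional derivative. It vanishes to the left of the support of $F$, and $k*\cD F=F$. Its Fourier multiplier has modulus $|\omega|^d$, and $|\omega|^{2d}\le T^{-2d}(1+T^2\omega^2)$. Hence
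\begin{equation}\label{eq:interp}
 \|\cD F\|^2\le T^{-2d}\|F\|^2+T^{2-2d}\|F'\|^2 .
\end{equation}

\subsection*{Proof of Lemma \ref{lem:Psi}}
\begin{proof}
Positivity and monotonicity are clear. Monotone limits commute with the supremum, so $\Psi_d(s)\uparrow\Psi_d(\infty)$ as $s\uparrow\infty$, and $\Psi_d(s)/s^2\uparrow\frac12\int_1^\infty k^2$ as $s\downarrow0$. It remains to compute $\Psi_d(\infty)$.

For $w\in C_c^\infty(1,\infty)$, put
\begin{equation}\label{eq:f}
 f(t)=t^{-d}\int_1^tk(t-x)x^dw(x)\,\rmd x\quad(t>1),\qquad \hat w(z)=\int w(x)x^{z+d-1}\rmd x .
\end{equation}
Fubini's theorem and the beta integral give, for $\mathrm{Re}\,z>0$ and $\mathrm{Re}\,z<1$ respectively,
\[
 \int_0^\infty\tilde w(t)t^{z-1}\rmd t=\frac{\Gamma(z)}{\Gamma(z+d)}\hat w(z),\qquad
 \int_1^\infty f(t)t^{z-1}\rmd t=\frac{\Gamma(1-z)}{\Gamma(1-z+d)}\hat w(z).
\]
On the line $\mathrm{Re}\,z=1/2$ we have $1-z=\bar z$, so the two transforms have the same modulus. Plancherel's theorem for the Mellin transform yields $\|\tilde w\|=\|f\|$. Taking $z=0$ in the second identity gives
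\[
 \tilde w(0)=d\int_1^\infty f(t)\,t^{-1}\rmd t .
\]
Since $\int_1^\infty t^{-2}\rmd t=1$, we obtain $\tilde w(0)^2\le d^2\|\tilde w\|^2$.

This bound is sharp if the functions $f$ are dense in $L^2(1,\infty)$. Given $f_0\in C_c^\infty(1,\infty)$, set $w_0(x)=x^{-d}\cD(t^df_0)(x)$. This function is smooth, vanishes near $1$, is $O(x^{-1-2d})$ at infinity, and is mapped to $f_0$ by (\ref{eq:f}). Cutting it off smoothly beyond $x=A$ changes $f_0(t)$ only for $t>A$, and by at most
\[
 Ct^{-d}\int_A^t(t-x)^{d-1}x^{-1-d}\rmd x=\frac{C(t-A)^d}{d\,t^{1+d}A^d}\le\frac{C}{d\,tA^d}.
\]
This tends to zero in $L^2(1,\infty)$ as $A\to\infty$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $0<s\le\infty$.

(i) The supremum in (\ref{eq:Psi}) is unchanged if we require $\int w=0$.

(ii) There are functions $u\in L^1\cap L^2(0,\infty)$ for which, with $g=k+k*u$, the quantity $\|u\|^2+s^2\int_1^\infty g^2$ is arbitrarily close to $2\Psi_d(s)$. For $s=\infty$ this means that $g=0$ a.e.\ on $(1,\infty)$ and the second term is omitted.
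\end{lemma}
\begin{proof}
(i) Take $w_1\in C_c^\infty(1,\infty)$ with $\int w_1=\int w$, and subtract $A^{-1}w_1(\cdot/A)$ from $w$. The transform of the subtracted function is $A^{d-1}\tilde w_1(\cdot/A)$. As $d<1/2$, its effect on each term of (\ref{eq:Psi}) vanishes when $A\to\infty$.

(ii) The map $(\tilde w,w/s)\mapsto-\tilde w(0)$ is a linear functional of squared norm $2\Psi_d(s)$ on a subspace of $L^2(0,\infty)\times L^2(1,\infty)$. It is represented by a pair $(u,v)$ with $\|u\|^2+\|v\|^2=2\Psi_d(s)$, where $v=0$ if $s=\infty$. Thus $\int w\,(k+k*u+v/s)=0$ for all $w$, and $g=-v/s$ a.e.\ on $(1,\infty)$.

It remains to make $u$ integrable. The power series of $1-(1-x)^d$ has nonnegative coefficients that sum to one. Substituting $x=\eta/(z+\eta)$ shows that $1-(z/(z+\eta))^d$ is the Laplace transform of a mixture $\pi_\eta$ of gamma densities, and $\pi_\eta\le\eta$. Let $u^\eta(t)=\rme^{-\eta t}u(t)$ and
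\[
 u_\eta=u^\eta-\pi_\eta-\pi_\eta*u^\eta\in L^1\cap L^2 .
\]
Comparing Laplace transforms gives $(k+k*u_\eta)(t)=\rme^{-\eta t}g(t)$. We have $\|\pi_\eta\|^2\le\eta$, and the Fourier transform of $\pi_\eta$ tends to zero boundedly a.e. Hence $u_\eta\to u$ in $L^2$ as $\eta\to0$.
\end{proof}

The next lemma turns such a function $u$ into a null law that is hard to distinguish from $\pr$.

\begin{lemma}\label{lem:null}
Let $u\in L^1\cap L^2(0,\infty)$ with $\|u\|\le1$. Let $g=k+k*u$, and suppose that $g_*=\int_1^\infty g^2$ is finite. If $g_*>0$, assume (G). There is a constant $C_0$, not depending on $u$, such that under (\ref{eq:V}) and for large $T$ there is a stationary law $Q\in\cM(h,V)$ with the following properties.
\begin{enumerate}
\item[(i)] If $g_*=0$, then $Q\in\cI(h)$.
\item[(ii)] If $n(\|u\|^2+s_T^2g_*)$ is bounded, then $\liminf\beta(\{Q\})>0$.
\item[(iii)] If $n\to\infty$ and $s_T^2g_*$ has a finite limit, then
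\[
 \limsup\,-n^{-1}\log\beta(\{Q\})\le\tfrac12\big(\|u\|^2+\lim s_T^2g_*\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: construction.} Let $h_1=h-1/c$ and $u_h(t)=u(t/h_1)/h_1$. Take a two-sided Brownian motion $W^Q$ and define
\[
 \theta(t)=\int_{-\infty}^tu_h(t-v)\,\rmd W^Q(v),\qquad \rmd W=\rmd W^Q+\theta\,\rmd t .
\]
Integrals of deterministic functions $F\in L^2$ against $W$ are well defined, and
\begin{equation}\label{eq:young}
 \esp\Big(\int F\,\rmd W\Big)^2\le\Big(1+\int|u|\Big)^2\|F\|^2 .
\end{equation}
Define $Z(t)=\int a(t-v)\,\rmd W(v)$. Its kernel with respect to $W^Q$ is
\[
 a_Q(t)=(a+a*u_h)(t)=\zeta c\,h_1^{d-1}\int_0^{1/c}g((t-x)/h_1)\,\rmd x .
\]
Write $Z=Z^-+Z^+$, where $Z^-$ has kernel $a^-=a_Q1_{[0,h]}$ and $Z^+$ uses the lags beyond $h$. By Jensen's inequality,
\begin{equation}\label{eq:far}
 \int_{Lh}^\infty a_Q^2\le\zeta^2h_1^{2d-1}\int_L^\infty g^2\qquad(L\ge1).
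\end{equation}
In particular, $\var\,Z^+(t)\le\zeta^2h_1^{2d-1}g_*\to0$. By Young's inequality, $\|(a*u_h)1_{[0,h]}\|\le\|u_h\|\int_0^ha\le Ch^{d-1/2}$. Hence $\var\,Z^-(t)\to1$ and $\int|a^-|\le Ch^d$, with $C$ independent of $u$.

Under $Q$, transactions arrive with intensity $\lambda\rme^{Z(t)}$, and a transaction at time $t$ moves the log price by $\mu\rme^{-Z^+(t)}$ plus an independent shock. Given $W^Q$, the drift per unit time is therefore $\mu\lambda\rme^{Z^-(t)}$. This is independent of $W^Q$ and of the price up to time $t-h$, so the conditional mean restriction holds. For $j\le h$, the variance of a $j$-day return is
\[
 j\lambda\,\esp\big[\rme^{Z(0)}(\sigma_e^2+\mu^2\rme^{-2Z^+(0)})\big]+\mu^2\lambda^2\,\var\int_0^j\rme^{Z^-(t)}\rmd t
 \le Ch+C\mu^2h\Big(\int|a^-|\Big)^2
\]
for large $T$. This is at most $C_0(h+\mu^2h^{1+2d})$, with $C_0$ independent of $u$. So $Q\in\cM(h,V)$. If $g_*=0$, then $Z=Z^-$, and (i) follows.

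\emph{Step 2: the remote past.} The drift $\theta$ acts on all of $(-\infty,T]$, so Girsanov's theorem cannot be applied directly. Fix $\eta\in(0,1]$, and put $t_0=-\eta T$. Let $W^\circ$ be an independent Brownian motion, and set
\[
 Y(t)=\int_{-\infty}^{t_0}k(t-v)\,\{\rmd W(v)-\rmd W^\circ(v)\},\qquad t>t_0 .
\]
This process is smooth. By (\ref{eq:young}), $\esp Y(t)^2\le C(t-t_0)^{2d-1}$ and $\esp Y'(t)^2\le C(t-t_0)^{2d-3}$. Let $\chi\in C_c^\infty(-\eta,2)$ equal $1$ on $[-\eta/2,1]$, let $\chi_T=\chi(\cdot/T)$, and put $f=\cD(\chi_TY)$. Then $f$ is known at time $t_0$ and vanishes before $t_0$. By (\ref{eq:interp}), $\esp\|f\|^2\le C$, where $C$ may now depend on $u$ and $\eta$.

Let $W^\dagger$ have the increments of $W^\circ$ before $t_0$, and satisfy $\rmd W^\dagger=\rmd W^Q+(\theta+f)\rmd t$ on $[t_0,T]$. For large $T$ we have $k*f=Y$ on $[-1/c,T]$, and therefore
\begin{equation}\label{eq:dagger}
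 \int a(t-v)\,\rmd W^\dagger(v)=Z(t),\qquad 0\le t\le T .
\end{equation}

\emph{Step 3: change of measure.} Let $\delta(t)=\mu(\rme^{-Z^+(t)}-1)$, and let $\delta_\ell$ be its value at the $\ell$th transaction. Define
\[
 \cE=\int_{t_0}^T(\theta+f)^2\rmd t+\sum_{\ell=1}^{N(T)}\frac{\delta_\ell^2}{\sigma_e^2},\qquad
 \Lambda=\int_{t_0}^T(\theta+f)\,\rmd W^Q+\sum_{\ell=1}^{N(T)}\frac{\delta_\ell e_\ell}{\sigma_e^2}+\frac{\cE}2 .
\]
The sums vanish if $g_*=0$. Given the information at time $t_0$, the process $\theta+f$ is a known square integrable function plus a centered Gaussian process with bounded variance. Novikov's condition thus holds conditionally on short intervals, which suffices for Girsanov's theorem (Karatzas and Shreve 1991, Corollary 3.5.14). Under the probability $\rme^{-\Lambda}\rmd Q$, the process $W^\dagger$ is a Brownian motion. The transactions are still conditionally Poisson with intensity $\lambda\rme^Z$, and the price changes are independent copies of $\mu+e_1$, independent of the rest. By (\ref{eq:dagger}), the data then have law $\pr$. Hence every test with $\esp_Q\varphi\le\alpha$ satisfies, for all $x$,
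\begin{equation}\label{eq:stein}
 \esp_\pr(1-\varphi)=\esp_Q[(1-\varphi)\rme^{-\Lambda}]\ge\rme^{-x}\{1-\alpha-Q(\Lambda>x)\}.
\end{equation}

Under $Q$, $\Lambda-\cE/2$ has mean zero and variance $\esp\cE$. Put
\[
 F(t)=\lambda\rme^{Z(t)}\delta(t)^2=2\mu^2\lambda\rme^{Z^-(t)}\{\cosh Z^+(t)-1\}.
\]
Since $Z^-(t)$ and $Z^+(t)$ are independent, (\ref{eq:far}) gives
\begin{equation}\label{eq:EF}
 \esp F(t)\le(1+o(1))\,\sigma_e^2s_T^2g_*/h .
\end{equation}
Also $\esp\theta(t)^2=\|u\|^2/h_1$. Therefore $\esp\cE\le C\{1+n(\|u\|^2+s_T^2g_*)\}$. In case (ii), $\Lambda$ is bounded in probability, and (\ref{eq:stein}) with a large fixed $x$ gives the claim.

\emph{Step 4: proof of (iii).} By Brownian scaling and the ergodic theorem, $n^{-1}\int_{t_0}^T\theta^2\to(1+\eta)\|u\|^2$ in probability. Adding $f$ does not change this limit.

Suppose $g_*>0$, so that $\mu^2h^{2d-1}=O(1/h)$. The variable $\sum\delta_\ell^2-\int_0^TF$ is centered, with variance $T\lambda\,\esp[\rme^{Z(0)}\delta(0)^4]=O(T/h^2)$. Let $F_L$ be obtained from $F$ by deleting the lags beyond $Lh$ from $Z^+$. The mean value theorem, H\"older's inequality and (\ref{eq:far}) give
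\[
 \esp F_L(t)^2\le Ch^{-2},\qquad \esp\{F(t)-F_L(t)\}^2\le Ch^{-2}\int_L^\infty g^2 .
\]
As $F_L$ is $Lh$-dependent, $\var\int_0^TF\le CLn+Cn^2\int_L^\infty g^2$ for every $L\ge1$. This variance is therefore $o(n^2)$. With (\ref{eq:EF}), we conclude that, whether or not $g_*=0$,
\[
 \Lambda/n\le\tfrac12\{(1+\eta)\|u\|^2+\lim s_T^2g_*\}+o_p(1).
\]
Apply (\ref{eq:stein}) and let $\eta\to0$.
\end{proof}

We now return to the law $\pr$ and compare the block statistics with a Gaussian sequence. Fix $m$, and let
\[
 X_i=b^{-1/2-d}\{B(ib)-B((i-1)b)\},\qquad x_i=\Delta X_i .
\]
The law of $\{X_i\}$ does not depend on $b$. Let $N_i$ be the number of trades in block $i$ and $\Xi_i$ the sum of their shocks, so that $R_i=\mu N_i+\Xi_i$. Let $\{\xi_i\}$ be i.i.d.\ standard normal and independent of $(W,N)$. Under (G), we choose this sequence so that $\Xi_i=\sigma_eN_i^{1/2}\xi_i$. Put $A_t=\lambda\int_{t-1}^t\rme^{Z}$ and $\nu=(\sigma_e^2+\mu^2)\bar\lambda+2\mu^2\esp A_1^2$, and define
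\[
 x_i^{RV}=\frac{\Delta RV_i}{\nu\zeta b^{1/2+d}},\qquad x_i^N=\frac{\Delta N_i}{\bar\lambda\zeta b^{1/2+d}},\qquad y_i^R=\frac{\Delta R_i}{\mu\bar\lambda\zeta b^{1/2+d}} .
\]

When $J\to\infty$, we call an array $\{U_i,\ i\le J\}$ \emph{negligible} if, for all $\eta,I>0$ and all large $T$,
\[
 \pr(\#\{i:|U_i|>\eta\}>\eta J)\le\rme^{-IJ}.
\]
We call it \emph{tight} if, for all $\eta,I>0$, this holds with $|U_i|>\eta$ replaced by $|U_i|>A$ for some $A=A(\eta,I)$. Sums of negligible arrays are negligible. So are the product of a negligible and a tight array, and the image of a negligible array under a continuous function vanishing at zero.

\begin{lemma}\label{lem:approx}
(i) As $h\to\infty$, $x_i^{RV}-x_i$ and $x_i^N-x_i$ tend to zero in $L^2$, uniformly in $i$.

(ii) Make the assumptions of Theorem \ref{thm:main}, and put $\tau=m^d/s$ and $y_i=x_i+\tau\Delta\xi_i$. Then $x_i^{RV}-x_i$ and $y_i^R-y_i$ are negligible.
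\end{lemma}
\begin{proof}
We use two criteria.

(a) Suppose that $\sum U_i^2\le\|G\|^2$, where $G$ is a centered Gaussian element of a Hilbert space whose covariance operator has norm $\rho$. Diagonalizing gives
\[
 \pr(\|G\|^2>x)\le\exp\{-(x-2\esp\|G\|^2)/(4\rho)\}.
\]
So the array is negligible if $\rho\to0$ and $\esp\|G\|^2=o(J)$. It is tight if $\rho=O(1)$ and $\esp\|G\|^2=O(J)$. In particular $\xi_i$ is tight, and so is $x_i$, whose spectral density is bounded.

(b) Suppose that the $U_i$ are $L$-dependent with $L=o(\log b)$, and $\esp U_i^2\le Cb^{-\gamma}$ for some $\gamma>0$. H\"older's inequality over the residue classes modulo $L+1$ gives, for each fixed $z>0$ and large $T$,
\[
 \esp\exp(z\#\{i:|U_i|>\eta\})\le\big(1+C\eta^{-2}b^{-\gamma}\rme^{z(L+1)}\big)^{J/(L+1)}\le\rme^J .
\]
So the array is negligible.

We prove (ii), and obtain (i) at the end. For a daily sequence $G_t$, let $\langle G\rangle_i$ be its average over block $i$, and let $D_iG=b^{1/2-d}\Delta\langle G\rangle_i$. Let $L=\lceil(\log b)^{1/2}\rceil$. Take a smooth function $\psi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Write $Z=Z_1+Z_2$, with kernels $a_1(t)=a(t)\psi(t/(Lb))$ and $a_2=a-a_1$. Let $\check A_t=\lambda\int_{t-1}^t\rme^{Z_1}$, and let a bar denote integration over a day.

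\emph{Step 1: the recent past.} For $p\in\{1,2,4\}$ and some $\gamma>0$,
\begin{equation}\label{eq:L2}
 \var\langle\check A^p\rangle_i\le Cb^{-\gamma},\qquad
 \esp\big(D_i\check A^p-p\,\esp[\check A_1^p]\,D_i\bar Z_1\big)^2\le Cb^{-\gamma}.
\end{equation}
To see this, write $\check A_t^p=\lambda^p\int_{[0,1]^p}\rme^{Y_t(v)}\rmd v$, where $Y_t(v)=\sum_{l=1}^pZ_1(t-v_l)$. Fix $v$. Since $0\le a_1\le a$, the lag-$t$ covariances of $Y$ and of $\rme^Y$ are $O((1+t)^{2d-1})$ by (\ref{eq:abounds}). If $\gamma_Y$ is the autocovariance of $Y$, then that of $\rme^Y-\esp[\rme^Y](1+Y)$ is
\[
 (\esp\rme^Y)^2\{\rme^{\gamma_Y(t)}-1-\gamma_Y(t)\}=O((1+t)^{4d-2}).
\]
The process $Y_t-p\bar Z_{1,t}$ has a kernel that is $O((1+t)^{d-2})$, so its covariances are summable. All these bounds are uniform in $v$, $b$ and $L$. Summing over the blocks and applying Minkowski's inequality in $v$ bounds both expressions in (\ref{eq:L2}) by $C(b^{2d-1}+b^{-2d}\log b)$.

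The variables in (\ref{eq:L2}) are $(2L+2)$-dependent. By (b), both $\langle\check A^p\rangle_i-\esp\check A_1^p$ and $D_i\check A^p-p\,\esp[\check A_1^p]D_i\bar Z_1$ are negligible. Also $\esp\check A_1^p\to\esp A_1^p$.

\emph{Step 2: the distant past.} Let $z_i=Z_2(ib)$ and $o_i=b^{1/2-d}\int_{(i-2)b}^{ib}|Z_2'|$. We have $|\cov(z_i,z_{i+l})|\le C((1+|l|)b)^{2d-1}$. The covariance matrix of $\{z_i\}$ therefore has norm at most $Cb^{2d-1}J^{2d}\le CT^{2d}/b$, which tends to zero because $h/T^{2d}\to\infty$. By (a), $z_i$ is negligible.

Next, $\sum o_i^2\le4b^{2-2d}\int_0^T(Z_2')^2$. For this quadratic form, the quantities in (a) satisfy
\[
 \rho\le4b^{2-2d}\Big(\int|a_2'|\Big)^2\le CL^{2d-2},\qquad \esp\|G\|^2=4b^{2-2d}T\|a_2'\|^2\le CJL^{2d-3}.
\]
Hence $o_i$ is negligible. So is $D_i\bar Z_2$, which is bounded in absolute value by $2o_i$.

\emph{Step 3: recombination.} Let $B^*(t)=c\int_0^{1/c}\{B(t-v)-B(t)\}\rmd v$. This stationary process has covariances $O((1+t)^{2d-1})$, and (\ref{eq:Z}) gives
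\begin{equation}\label{eq:boundary}
 D_i\bar Z=\zeta x_i+\zeta b^{-1/2-d}\{B^*(ib)-2B^*((i-1)b)+B^*((i-2)b)\}.
\end{equation}
The last term is negligible by (a), with $\rho\le Cb^{-1-2d}(1+T^{2d}/b)$. With Steps 1 and 2, it follows that $D_i\check A^p-p\,\esp[A_1^p]\zeta x_i$ is negligible.

On blocks $i-1$ and $i$ we have $|Z_2-z_i|\le b^{d-1/2}o_i$. For days $t$ in these blocks, therefore,
\[
 |A_t^p-\rme^{pz_i}\check A_t^p|\le b^{d-1/2}\rme^{pz_i}(\rme^{po_i}-1)\check A_t^p .
\]
Consequently $|D_iA^p-\rme^{pz_i}D_i\check A^p|\le\rme^{pz_i}(\rme^{po_i}-1)(\langle\check A^p\rangle_i+\langle\check A^p\rangle_{i-1})$. We conclude that
\begin{equation}\label{eq:clock}
 D_iA^p-p\,\esp[A_1^p]\,\zeta x_i\quad\text{and}\quad\langle A^p\rangle_i-\esp A_1^p\quad\text{are negligible.}
\end{equation}

\emph{Step 4: trades and shocks.} Given $Z$, different days are independent, and
\[
 \esp[r_t^2\mid Z]=(\sigma_e^2+\mu^2)A_t+\mu^2A_t^2,\qquad \esp[r_t^4\mid Z]\le C(1+A_t^4).
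\]
After division by $b^{1/2+d}$, each of $N_i-\esp[N_i\mid Z]$, $RV_i-\esp[RV_i\mid Z]$ and $\Xi_i$ has conditional second moment at most $Cb^{-2d}(1+\langle A^4\rangle_i)$. Apply (b), conditionally on $Z$, to the indices with $\langle A^4\rangle_i\le\esp A_1^4+1$, and use (\ref{eq:clock}) to bound the number of other indices. The three arrays are then negligible. Together with (\ref{eq:clock}), this shows that $x_i^{RV}-x_i$, $x_i^N-x_i$ and $N_i/(\bar\lambda b)-1$ are negligible.

Under (F) we have $\tau=0$, and $y_i^R-x_i^N$ is negligible, which proves (ii). Under (G),
\[
 \frac{\Xi_i}{\mu\bar\lambda\zeta b^{1/2+d}}=\frac{(h/b)^d}{s_T}\Big(\frac{N_i}{\bar\lambda b}\Big)^{1/2}\xi_i ,
\]
which differs from $\tau\xi_i$ by a negligible array. This again proves (ii).

Finally, the proof of (\ref{eq:L2}) applies with $Z$ in place of $Z_1$. Combining it with (\ref{eq:boundary}) and the moment bounds of Step 4 gives (i).
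\end{proof}

We next bound the acceptance probability for the Gaussian sequence. The spectral density of $\{X_i\}$, multiplied by $2\pi$, is
\[
 |1-\rme^{i\omega}|^2\sum_{l\in\mathbb Z}|\omega+2\pi l|^{-2-2d}=|1-\rme^{i\omega}|^{-2d}f_0(\omega),
\]
where $f_0$ is positive and $C^1$ on the circle, and $f_0(0)=1$. The Fourier coefficients of $\log f_0$ are absolutely summable. Hence $f_0=|\phi(\rme^{i\omega})|^2$, where $\phi$ and $1/\phi$ are power series with absolutely summable coefficients and $\phi(1)=1$. We can therefore write
\[
 X_i=\sum_{j\ge0}\psi_j\varepsilon_{i-j},\qquad \sum_{j\ge0}\psi_jz^j=(1-z)^{-d}\phi(z),
\]
with $\{\varepsilon_i\}$ i.i.d.\ standard normal. The filter $(1-z)^{1-d}\phi(z)$ that produces $x$ from $\varepsilon$ is absolutely summable, and its coefficients sum to zero. The filter $(1-z)^d/\phi(z)$ that produces $\Delta\varepsilon$ from $x$ is also absolutely summable.

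\begin{lemma}\label{lem:LD}
Fix $m$ and $\tau\ge0$, and let $y_i=x_i+\tau\Delta\xi_i$. Let $\{w_j\}$ be a nonzero sequence with finite support in $\{j>m\}$ and $\sum w_j=0$. Put
\[
 M_l=\sum_{j\ge l}w_j\psi_{j-l},\qquad M_+^2=\sum_{l\ge1}(M_l^2+\tau^2w_l^2),
\]
and let $0<I<\frac12\log(1+M_0^2/M_+^2)$. Let $\mathcal K\subset(0,\infty)$ be compact. For $\vartheta,\varrho\in\mathcal K$, let $E_J$ be the event that the sample covariance of
\[
 \big([2^{-l}\vartheta x_i]_1,\ [\varrho y_{i+j}]_K\big),\qquad 2\le i\le J-m-K,
\]
is at most $2K^{-1/2}$ in absolute value for all $0\le l\le K$ and $m+2\le j\le m+K$. If $K$ is large enough, then for all $\vartheta,\varrho\in\mathcal K$,
\[
 \limsup_{J\to\infty}J^{-1}\log\pr(E_J)\le-I .
\]
\end{lemma}
\begin{proof}
We use the Donsker--Varadhan theorem (Dembo and Zeitouni 1998, Section 6.5.3). It states that the empirical distribution of the first $J$ shifts of the i.i.d.\ sequence $\{(\varepsilon_i,\xi_i)\}$ satisfies a large deviation principle with speed $J$ in the weak topology. The rate function $\cH$ has compact sublevel sets and is infinite at nonstationary laws. For a stationary law $Q$, $\cH(Q)$ is the expected Kullback--Leibler divergence of the conditional law of $(\varepsilon_0,\xi_0)$, given the past, from the standard normal law.

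Suppose $\cH(Q)<\infty$. Then the second moments are finite, and the conditional law has a density. Let $p_1,p_2$ be square integrable functions of the past, with prediction errors $\sigma_1^2=\esp_Q(\varepsilon_0-p_1)^2>0$ and $\sigma_2^2=\esp_Q(\xi_0-p_2)^2>0$. The divergence of the conditional law from $N(p_1,\sigma_1^2)\otimes N(p_2,\sigma_2^2)$ is nonnegative, which gives
\begin{equation}\label{eq:entropy}
 2\cH(Q)\ge(\esp_Q\varepsilon_0^2-1-\log\sigma_1^2)+(\esp_Q\xi_0^2-1-\log\sigma_2^2).
\end{equation}
Taking $p_1=p_2=0$ shows that the second moments are bounded on $\{\cH\le I\}$.

\emph{Step 1: compactness.} Suppose that the conclusion fails for infinitely many $K$, with parameters $\vartheta_K,\varrho_K$. For each such $K$, truncate the filter that defines $x$ at a finite lag, at least $K$, and call the resulting sequences $x^K$ and $y^K$. The covariance operator of $x-x^K=y-y^K$ has arbitrarily small norm when the lag is large. By the inequality in criterion (a), we can choose the lag so that truncation changes each sample covariance by at most $K^{-1/2}$, except with probability at most $\rme^{-IJ}$.

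The truncated covariances are continuous functions of the empirical distribution. The large deviation upper bound thus yields $Q_K$ with $\cH(Q_K)\le I$ and
\[
 \big|\cov_{Q_K}\big([2^{-l}\vartheta_Kx_0^K]_1,[\varrho_Ky_j^K]_K\big)\big|\le3K^{-1/2},\qquad 0\le l\le K,\quad m+2\le j\le m+K .
\]
Along a subsequence, $Q_K\to Q$ with $\cH(Q)\le I$, and $\vartheta_K\to\vartheta$. Fix $l$ and $j$. Since the second moments are bounded, the truncated and clipped covariance, divided by $\varrho$, converges to $\cov([2^{-l}\vartheta x_0]_1,y_j)$ as $K\to\infty$, uniformly on $\{\cH\le I\}\times\mathcal K^2$. The limit is therefore continuous there, and it vanishes at $(Q,\vartheta)$. Multiply by $2^l/\vartheta$ and let $l\to\infty$. As $\esp_Qy_j=0$, we obtain
\begin{equation}\label{eq:orth}
 \esp_Q[x_0y_j]=0,\qquad j\ge m+2 .
\end{equation}

\emph{Step 2: the entropy bound.} By stationarity and (\ref{eq:orth}), $y_j$ is orthogonal to $x_0,x_{-1},\dots$, and hence to $\Delta\varepsilon_0$. So $\esp_Q[\varepsilon_0y_j]$ is constant for $j\ge m+2$. The Ces\`aro means of $y_j$ tend to zero in $L^2(Q)$, because $y$ is obtained through absolutely summable filters whose coefficients sum to zero. The constant is therefore zero. Thus $y_j$ is orthogonal to $\varepsilon_0,\varepsilon_{-1},\dots$ for all $j\ge m+2$.

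Let $\varepsilon_i^*$ be the residual of $\varepsilon_i$ after linear projection on its own past in $L^2(Q)$, scaled to have norm one. These variables are orthonormal. Put $u_l=\esp_Q[\varepsilon_l\varepsilon_0^*]$ and $v_l=\esp_Q[\xi_l\varepsilon_0^*]$, so that $u_l=0$ for $l<0$. In (\ref{eq:entropy}), let $p_1$ be the linear projection and $p_2=\sum_{l\ge1}v_l\varepsilon_{-l}^*$. Then $\sigma_1^2=u_0^2$ and $\sigma_2^2=\esp_Q\xi_0^2-\sum_{l\ge1}v_l^2$. Bessel's inequality and $\sigma_2^2-1-\log\sigma_2^2\ge0$ give
\[
 2\cH(Q)\ge u_0^2-1-\log u_0^2+\sum_{l\ge1}(u_l^2+v_l^2).
\]

Consider the finite sum $F=\sum_{j\ge m+2}(\sum_{i\ge j}w_i)y_j$. Since $\sum w_j=0$, summation by parts shows that its coefficients on $\varepsilon_l$ and $\xi_l$ are $M_l$ and $\tau w_l$. It is orthogonal to $\varepsilon_0^*$, so
\[
 M_0u_0+\sum_{l\ge1}(M_lu_l+\tau w_lv_l)=0 .
\]
By the Cauchy--Schwarz inequality, $\sum_{l\ge1}(u_l^2+v_l^2)\ge u_0^2M_0^2/M_+^2$. Therefore
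\[
 2\cH(Q)\ge u_0^2(1+M_0^2/M_+^2)-1-\log u_0^2\ge\log(1+M_0^2/M_+^2)>2I,
\]
which is a contradiction.
\end{proof}

Lemmas \ref{lem:dual}, \ref{lem:approx} and \ref{lem:LD} give the power of the test. Lemmas \ref{lem:dual} and \ref{lem:null} give the matching bounds for all tests.

\subsection*{Proof of Theorem \ref{thm:test}}
\begin{proof}
(i) Let $J'=J-m-K-1$ be the number of pairs. By enlarging $C$, we may assume that $J\le2J'$. Put $p_i=[\Delta RV_i/q]_1$ and $U_i=\Delta R_i/\sqrt V$. For $j\ge m+2$, $p_i$ depends on days up to $ib$, and $U_{i+j}$ depends on days after $ib+h$.

Under $\cI(h)$, $p_i$ and $[U_{i+j}]_K$ are independent. The sequence of pairs is stationary, bounded, and finitely dependent, with a range determined by $m$ and $K$. Hence $\esp\hat C(q,j)^2\le C/J$, and Chebyshev's inequality applies.

Under $\cM(h,V)$, we have $\esp U_i^2\le4$ and
\[
 |\hat C(q,j)|\le\frac1{J'}\Big|\sum_ip_iU_{i+j}\Big|+\frac1{J'}\Big|\sum_iU_{i+j}\Big|+\frac2{J'}\sum_{i=2}^J(|U_i|-K)_+ .
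\]
The variable $U_{i+j}$ has conditional mean zero given the returns up to day $ib$. In each of the first two sums, terms whose indices differ by at least $j$ are therefore orthogonal. So each of the first two terms has second moment at most $8j/J'$. The last term does not depend on $(q,j)$. Since $(|x|-K)_+\le x^2/(4K)$, its mean is at most $4/K$, and it exceeds $K^{-1/2}/2$ with probability at most $8K^{-1/2}$. A union bound completes the proof of (i).

(ii) We may assume that $\eta<\Psi_d(s)$. By Lemma \ref{lem:dual}, choose $w$ with $\int w=0$ for which one half of the ratio in (\ref{eq:Psi}) exceeds $\Psi_d(s)-\eta$. Put $w_j=\int_{(j-1)/m}^{j/m}w$ and $\tau=m^d/s$.

The coefficients of $(1-z)^{-d}$ are asymptotic to $k(j)$. If $\phi$ were equal to $1$, Riemann sums would show that $m^{1-d}M_l$ is bounded uniformly in $m$ and $l\ge0$, vanishes for $l>Cm$, and converges to $\tilde w(t)$ when $l/m\to t$. The factor $\phi$ replaces $M_l$ by $\sum_{i\ge0}\phi_iM_{l+i}$. This preserves the three properties, since $\sum|\phi_i|<\infty$ and $\sum\phi_i=1$. Hence, as $m\to\infty$,
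\[
 m^{1-d}M_0\to\tilde w(0),\qquad m^{1-2d}M_+^2\to\|\tilde w\|^2+s^{-2}\|w\|^2 .
\]
For every large $m$ we can thus choose $I$ with
\[
 \Psi_d(s)-\eta<mI<\frac m2\log(1+M_0^2/M_+^2).
\]

Fix such an $m$. The statistic $\hat C(2^lq_0,j)$ is the sample covariance of $[2^{-l}\vartheta_Tx_i^{RV}]_1$ and $[\varrho_Ty_{i+j}^R]_K$, where
\[
 \vartheta_T=\nu\zeta b^{1/2+d}/q_0,\qquad \varrho_T=\mu\bar\lambda\zeta b^{1/2+d}/\sqrt V .
\]
By (\ref{eq:V}) and $s>0$, these numbers lie in a compact set $\mathcal K\subset(0,\infty)$ that does not depend on $K$. Take $K$ as in Lemma \ref{lem:LD}. Every subsequence of $T$ has a further subsequence along which $(\vartheta_T,\varrho_T)$ converges to some $(\vartheta,\varrho)$. Along it, Lemma \ref{lem:approx}(ii) shows that acceptance implies $E_J$, except on an event of probability at most $\rme^{-IJ}$. The acceptance probability is therefore at most $\exp\{-(I+o(1))J\}$. Since $J\sim mn$, the result follows.
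\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
In Theorem \ref{thm:test}, take $\cA=\{q_0,\dots,2^Kq_0\}$ and $K>64/\alpha^2$. For large $T$ the test has level $\alpha$ on both null classes. Letting $\eta\to0$ gives $\liminf-n^{-1}\log\beta\ge\Psi_d(s)$ for both.

Conversely, take $u$ from Lemma \ref{lem:dual}(ii). We may assume $\|u\|\le1$, because $2\Psi_d(s)\le d^2<1$. If $s<\infty$, then (G) holds. If $s=\infty$, then $g_*=0$. In either case Lemma \ref{lem:null}(iii) applies, and it gives $\limsup-n^{-1}\log\beta(\cM(h,V))\le\Psi_d(s)$. Under (F) we have $s=\infty$, so the law $Q$ also belongs to $\cI(h)$. The value $d^2/2$ is given by Lemma \ref{lem:Psi}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:consistency}}
\begin{proof}
Condition (\ref{eq:criterion}) is equivalent to $n\min(1,s_T^2)\to\infty$. Suppose that it fails. Then along a subsequence either $n$ is bounded, or $n\to\infty$ and $ns_T^2$ is bounded. In the first case, take $u$ from Lemma \ref{lem:dual}(ii) with $s=\infty$, so that $g_*=0$. The second case can occur only under (G). There we take $u=0$, so that $g_*=\int_1^\infty k^2<\infty$. By Lemma \ref{lem:null}(ii), $\beta(\cM(h,V))$ stays away from zero along the subsequence. In the first case, so does $\beta(\cI(h))$.

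Now suppose that (\ref{eq:criterion}) holds, and let $S$ be the sum in (\ref{eq:signtest}). Under $\cM(h,V)$ each term has second moment at most $4V$, and terms whose indices differ by at least $3$ are orthogonal. Thus $\esp S^2\le20JV$, and the test has level $\alpha$.

Under $\pr$, write $\Delta R_{i+3}=\mu\Delta N_{i+3}+\Delta\Xi_{i+3}$, and put $a_T=J\mu\bar\lambda\zeta h^{1/2+d}$. By the same orthogonality, the contribution of the shocks to $S/a_T$ has second moment at most $CJh/a_T^2\le C/(ns_T^2)\to0$. By Lemma \ref{lem:approx}(i),
\[
 \sign(x_i^{RV})x_{i+3}^N-\sign(x_i)x_{i+3}\to0
\]
in $L^1$, uniformly in $i$. The ergodic theorem then gives $S/a_T\to\esp[\sign(x_0)x_3]$ in probability. This limit is a positive multiple of
\[
 \cov(x_0,x_3)=2\gamma_X(3)-\gamma_X(2)-\gamma_X(4),
\]
which is negative because the autocovariance $\gamma_X$ of $\{X_i\}$ is strictly convex on $[1,\infty)$. Finally, $JV/a_T^2\le C(1+s_T^{-2})/n\to0$. The test is therefore consistent.

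For $\cI(h)$ under (F), put $h^*=\max(h,\lceil T^{1/2+d}\rceil)$. Then $\cI(h)\subset\cI(h^*)$, and Theorem \ref{thm:main} applies to $h^*$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:power}}
\begin{proof}
For $\kappa>2d$, the result follows from Theorem \ref{thm:main}. Let $\kappa\le2d<\kappa^*<1$, and put $h^*=\lceil T^{\kappa^*}\rceil$ and $V^*=C_0\{h^*+\mu^2(h^*)^{1+2d}\}$. Under $\cM(h,V)$, returns over nonadjacent blocks of $h$ days are uncorrelated. A return over at most $h^*$ days thus has variance at most $3\lceil h^*/h\rceil V=o(V^*)$. Hence $\cM(h,V)\subset\cM(h^*,V^*)$ for large $T$, and also $\cI(h)\subset\cI(h^*)$. Applying Theorem \ref{thm:main} to $h^*$ and letting $\kappa^*\downarrow2d$ gives $-\log\beta(\mathcal N)\ge T^{1-2d-o(1)}$.

For the reverse bound, note that a constant price belongs to both null classes. Every level-$\alpha$ test accepts a constant path with probability at least $1-\alpha$, so
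\[
 \beta(\mathcal N)\ge(1-\alpha)\,\pr(N(T)=0).
\]
With $\chi_T$ as in the proof of Lemma \ref{lem:null}, let $f=-\zeta^{-1}(\log T)\,\cD\chi_T$. By (\ref{eq:interp}), $\|f\|^2\le CT^{1-2d}\log^2T$. Let $\pr'$ be the law obtained by adding the drift $f$ to $W$. This lowers $Z$ by $\log T$ on $[0,T]$, so the expected number of trades becomes $\bar\lambda$. By Jensen's inequality, $\pr'(N(T)=0)\ge\rme^{-\bar\lambda}$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
 \pr'(N(T)=0)^2\le\rme^{\|f\|^2}\,\pr(N(T)=0).
\]
Therefore $-\log\beta(\mathcal N)\le CT^{1-2d}\log^2T$.
\end{proof}

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Andersen, T. G., and Varneskov, R. T. (2021). Consistent inference for predictive regressions in persistent economic systems. \emph{Journal of Econometrics} 224, 215--244.

Bahadur, R. R., and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.

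Bandi, F. M., and Perron, B. (2008). Long-run risk-return trade-offs. \emph{Journal of Econometrics} 143, 349--374.

Breitung, J., and Kn\"uppel, M. (2021). How far can we forecast? Statistical tests of the predictive content. \emph{Journal of Applied Econometrics} 36, 369--392.

Campbell, J. Y. (2001). Why long horizons? A study of power against persistent alternatives. \emph{Journal of Empirical Finance} 8, 459--491.

Cao, W., Hurvich, C., and Soulier, P. (2017). Drift in transaction-level asset price models. \emph{Journal of Time Series Analysis} 38, 769--790.

Dembo, A., and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

Fama, E. F., and French, K. R. (1988). Dividend yields and expected stock returns. \emph{Journal of Financial Economics} 22, 3--25.

Guay, A., Guerre, E., and Lazarov\'a, \v S. (2013). Robust adaptive rate-optimal testing for the white noise hypothesis. \emph{Journal of Econometrics} 176, 134--145.

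Hansen, L. P., and Hodrick, R. J. (1980). Forward exchange rates as optimal predictors of future spot rates: an econometric analysis. \emph{Journal of Political Economy} 88, 829--853.

Hodrick, R. J. (1992). Dividend yields and expected stock returns: alternative procedures for inference and measurement. \emph{Review of Financial Studies} 5, 357--386.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Annals of Mathematical Statistics} 36, 369--401.

Hosking, J. R. M. (1981). Fractional differencing. \emph{Biometrika} 68, 165--176.

Hsieh, M.-C., Hurvich, C., and Soulier, P. (2022). Long-horizon return predictability from realized volatility in pure-jump point processes. arXiv:2202.00793.

Inoue, A. (2000). Asymptotics for the partial autocorrelation function of a stationary process. \emph{Journal d'Analyse Math\'ematique} 81, 65--109.

Karatzas, I., and Shreve, S. E. (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.

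Kasparis, I. (2026). Conventional inference under nonstationary heavy tailed fractional processes \& arrays. arXiv:2610.25237.

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica} 69, 1661--1672.

Richardson, M., and Stock, J. H. (1989). Drawing inferences from statistics based on multiyear asset returns. \emph{Journal of Financial Economics} 25, 323--348.

Sizova, N. (2013). Long-horizon return regressions with historical volatility and other long-memory variables. \emph{Journal of Business \& Economic Statistics} 31, 546--559.

Song, Y. (2026). The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.

Valkanov, R. (2003). Long-horizon regressions: theoretical results and applications. \emph{Journal of Financial Economics} 68, 201--232.

Zhang, C., and Xiao, W. (2026). Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise. arXiv:2612.36936.

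\endgroup
\end{document}
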